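\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\hA}{\widehat A}
\newcommand{\As}{A_\star}
\newcommand{\tp}{\intercal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Exact Error Rates for Matrix Completion\\ with and without Balancing Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wong, Mao and Chan (2021) correct for unknown non-uniform missingness with weights that minimize a spectral norm. For an $n\times n$ target of max norm $\beta$, noise level $\tau\le\beta$ and observation probabilities at least $\pi_L$, their error bound is $\beta^2/\sqrt{n\pi_L}$ up to a logarithm. Their minimax lower bound is $\beta\tau/\sqrt{n\pi_L}$, and they leave the gap open. We show that both rates are exact when $\beta/\tau\le\min\{\pi_L^{-1/2},(n\pi_L)^{1/4}\}$: the first for their estimator, the second for the problem. In our example, about $1/\pi_L$ rarely observed rows switch off the weighting in all other rows, and the resulting lower bound holds simultaneously for all values of the three tuning parameters. The same argument proves that weighting is needed. Without it, max-norm, nuclear-norm and hybrid estimators can be inconsistent at $\pi_L=n^{-1/2}$, however they are tuned. Finally, we show that the spectral relaxation loses at most a square root in the balancing error, and that this loss does occur in the estimation error.
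\end{abstract}

\section{Introduction}

In matrix completion, a large structured matrix is estimated from noisy observations of some of its entries. In applications such as recommendation, some entries are far more likely to be observed than others, and the probabilities are unknown. Accuracy is nevertheless wanted over the whole matrix.

Guarantees for this setting are of two kinds. The first concerns unweighted least squares with nuclear-norm or max-norm regularization \citep{Klopp,CZ,FLT}. If the probabilities lie between $\pi_L$ and $\pi_U$, these bounds scale as $\pi_L^{-1}\pi_U^{1/2}$ \citep{MWC}. The second concerns reweighted data. The weights may come from a model of the probabilities \citep{MWC} or be computed without one \citep{CG,Kelner}. In particular, \citet{WWMC} obtain the scaling $\pi_L^{-1/2}$ from \emph{balancing weights}, which make the weighted observation pattern close to the all-ones matrix in spectral norm.

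Their work leaves two questions. Their upper and lower bounds depend differently on the max norm $\beta$ of the target, and they pose this dependence as an open problem. Also, their theoretical case for weighting compares two upper bounds, so a well-tuned unweighted estimator might do equally well. This is a real possibility: in kernel regression under covariate shift, constrained least squares is suboptimal, but unweighted ridge regression with the right penalty is minimax optimal \citep{MPW}.

Both questions call for lower bounds on particular estimators. The closest negative results that we know concern other effects. \citet{SS10} give an example in which very unequal row and column frequencies hurt the nuclear norm. \citet{CG} show that extra observations can create bad local minima in non-convex formulations. Our results concern global minimizers of convex programs, and hold for all tuning parameters at once. We make three contributions.

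First, we settle the dependence on $\beta$. We construct a missing pattern on which the error of the balancing estimator reaches $\beta^2/\sqrt{n\pi_L}$, and we remove the logarithm from the upper bound. Other model-free weights attain $\beta\tau/\sqrt{n\pi_L}$, where $\tau$ is the noise level. The balancing estimator therefore misses the minimax rate by the factor $\beta/\tau$, and can be inconsistent when the minimax risk decays polynomially.

Second, we prove that the advantage over unweighted estimators is real. With $\pi_U=1$, no tuning of them improves on the scaling $\pi_L^{-1}$, even when all rows and columns are observed almost equally often. For general $\pi_U$, the scaling $\pi_L^{-1}\pi_U^{1/2}$ is exact when $\beta$ and the constraint radius are of the order of $\tau$.

Third, we determine the cost of the spectral relaxation. On every pattern, the balancing error of the spectral weights is at most a constant times the square root of the best possible one. On some patterns, with $\beta=\tau=1$, their estimation error is at least of order $(n\pi_L)^{-1/2}$, while weights from a semidefinite program achieve $(n\pi_L)^{-1}$.

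\section{Background}

\subsection{Notation}

Matrices are $n\times n$ unless stated otherwise, and $e=(i,j)$ denotes an entry. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. The max norm $\|B\|_{\max}$ is the least $b$ such that $B$ is the upper right block of a positive semidefinite matrix with diagonal entries at most $b$. Its dual norm is $\|\cdot\|_{\max}^*$. The Hadamard product is $\circ$, and $J$ is the all-ones matrix. For a set $S$ of entries, $B_S$ equals $B$ on $S$ and zero elsewhere. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n$ exceeds a sufficiently large absolute constant.

\subsection{Setup}

Let $Y=\As+\epsilon$. The entry $Y_e$ is observed when $T_e=1$, and $\Pi=(\pi_e)$ collects the probabilities $\Pr(T_e=1)$. The error of an estimator is $d^2(\hA,\As)=n^{-2}\|\hA-\As\|_F^2$.

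A weight matrix $W$ is \emph{admissible} if $W_e\ge1$ when $T_e=1$ and $W_e=0$ otherwise. For a radius $b>0$ and a penalty $\mu\ge0$, a \emph{fit} with weights $W$ is any
\begin{equation}\label{eq:fit}
\hA\in\argmin_{\|A\|_{\max}\le b}\Big\{\frac12\sum_eW_e(Y_e-A_e)^2+\mu\|A\|_*\Big\}.
\end{equation}
Up to a rescaling of $\mu$, this is the estimator of \citet{WWMC}. For $W=T$ it is the hybrid estimator of \citet{FLT}. That case includes the max-norm estimator ($\mu=0$) and the nuclear-norm estimator ($b$ large).

\subsection{Balancing Weights}

The uniform balancing error of $W$ is
\[
F(W)=n^{-2}\sup_{\|\Delta\|_{\max}\le1}|\ip{W-J}{\Delta\circ\Delta}|.
\]
\citet{WWMC} show that $F(W)\le\|W-J\|/n$, and define their weights by
\begin{equation}\label{eq:bal}
\widehat W\in\argmin\{\|W-J\|:\ W\text{ admissible},\ \|W\|_F\le\kappa\}.
\end{equation}
They compute them by minimizing the penalized form $\|W-J\|+\kappa'\|W\|_F^2$.

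To treat all tunings together, let $\mathcal K_t$ be the closed convex set of admissible $W$ with $\|W-J\|\le t$. The \emph{balancing path} consists of the points of least Frobenius norm in the nonempty sets $\mathcal K_t$. It contains $T$, and it contains the solution of the penalized form for every $\kappa'>0$. It also contains the solution of \eqref{eq:bal} for every $\kappa$, with ties broken by least Frobenius norm. Ties occur only if \eqref{eq:bal} attains the unconstrained minimum, since otherwise all its solutions lie on the sphere $\|W\|_F=\kappa$.

\section{A Bottleneck for Balancing}

\subsection{The Block Design}

Fix an integer $1\le m\le n/32$ and let $N=m\lfloor n/(2m)\rfloor$, so that $n/4\le N\le n/2$. Divide the entries into three regions.
\begin{itemize}
\item The \emph{signal} $S$ is the union of the $N/m$ consecutive diagonal blocks of size $m\times m$ in the first $N$ rows and columns. Here $\pi_e=p$.
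\item The \emph{bottleneck} $R$ is either empty, or the intersection of the last $\lfloor1/\pi_L\rfloor$ rows and the last $\lfloor n/2\rfloor$ columns. Here $\pi_e=\pi_L$, where $2/n\le\pi_L\le1/2$.
\item The remaining entries form $O$. Here $\pi_e=\pi_U$.
\end{itemize}
The indicators $T_e$ are independent. The target is $\As=\beta J_S$, which has max norm $\beta$.

\subsection{The Weights on this Design}

The signal entries need weights of about $1/p$. But the spectral norm of a block diagonal matrix records only its worst block, and the bottleneck is a block that no weights can repair. Let $\mathcal W_R$ be the set of admissible weights that equal $T$ outside $R$, and whose restriction to $R$ lies on the balancing path of the submatrix of $T$ on $R$. If $R$ is empty, let $\mathcal W_R=\{T\}$.

\begin{lem}\label{lem:neck}
Suppose that $R$ is nonempty, $\pi_U=1$ and $m\le\sqrt{n/(20\pi_L)}$. With probability at least $1-e^{-cn}$, the balancing path is contained in $\mathcal W_R$.
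\end{lem}

Thus a fraction $1/(n\pi_L)$ of the rows leaves all other observations with weight one. The main work is to show that no choice of $(b,\mu)$ compensates for this. Unless the fit absorbs the noise in $O$, the Lagrange multipliers of \eqref{eq:fit} must be as large as the spectral norm of that noise. The few observations in $S$ cannot overcome such multipliers. The multipliers depend on the data and vary between rows, and we handle this with a triangular test matrix adapted to their order.

\section{Theoretical Properties}

We use two assumptions.

\begin{assumption}\label{as:1}
The $T_e$ are independent Bernoulli variables with $\pi_L\le\pi_e\le\pi_U$, where $2/n\le\pi_L\le1/2$. The $\epsilon_e$ are independent $\mathcal N(0,\tau^2)$ variables, independent of $T$.
\end{assumption}

\begin{assumption}\label{as:2}
$\|\As\|_{\max}\le\beta$ and $0<\tau\le\beta\le\tau\sqrt{n\pi_U}/\log^2n$.
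\end{assumption}

Our main result is a lower bound for the balancing estimator.

\begin{thm}\label{thm:bal}
Let $\pi_U=1$, and let $\pi_L,\beta,\tau$ lie in the ranges above. There are $\Pi$ and $\As$ satisfying Assumptions \ref{as:1}--\ref{as:2} for which the following holds with probability at least $1-C/n$. For every $W$ on the balancing path, every $b>0$, every $\mu\ge0$ and every fit,
\[
d^2(\hA,\As)\ge c\min\Big\{\frac{\beta^2}{\sqrt{n\pi_L}},\ \frac{\beta\tau}{\pi_L\sqrt n},\ \tau^2\Big\}.
\]
For fits with $b\le c\tau\sqrt n$, which include those with $b=\beta$, the term $\tau^2$ can be omitted.
\end{thm}

Because the bound is simultaneous, it covers parameters chosen from the data or by an oracle that knows $\As$. The first term is the smallest when $\beta/\tau\le\min\{\pi_L^{-1/2},(n\pi_L)^{1/4}\}$. The term $\tau^2$ is needed in general, since $\As+T\circ\epsilon$ is a fit when $\mu=0$ and $b$ is large.

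Without the bottleneck, the same design gives a bound for unweighted estimators.

\begin{thm}\label{thm:unw}
Let $\pi_L\le\pi_U$, $\beta$ and $\tau$ lie in the ranges above. There are $\Pi$ and $\As$ satisfying Assumptions \ref{as:1}--\ref{as:2} for which the following holds with probability at least $1-C/n$. Every fit with $W=T$, $b\le c\tau\sqrt{n\pi_U}$ and $\mu\ge0$ satisfies
\[
d^2(\hA,\As)\ge\frac c{\omega^2}\min\Big\{\beta^2,\ \frac{\beta\tau\sqrt{\pi_U}}{\pi_L\sqrt n}\Big\},
\qquad
\omega=\begin{cases}1,&\pi_U=1,\\1+b/\tau,&\pi_U<1.\end{cases}
\]
If $\pi_U=1$, then every fit with $W=T$, whatever its radius, has error at least $c\min\{\tau^2,\beta\tau/(\pi_L\sqrt n)\}$.
\end{thm}

In this example the row and column sums of $\Pi$ agree within a factor $32/31$. Next we give matching upper bounds. Part (a) removes the logarithm from the worst-case form of Theorem 2 of \citet{WWMC}. Part (b) is of a known type \citep{FS,CZ} and is included for comparison.

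\begin{thm}\label{thm:up}
Suppose Assumptions \ref{as:1}--\ref{as:2} hold. Take $b=\beta$ and $\mu=0$.
\begin{enumerate}
\item[(a)] If $W$ solves \eqref{eq:bal} with $\kappa=3n/\sqrt{\pi_L}$, then $\E d^2(\hA,\As)\le C\beta^2/\sqrt{n\pi_L}$.
\item[(b)] If $W=T$, then $\E d^2(\hA,\As)\le C\min\{\beta^2,\beta\tau\sqrt{\pi_U}/(\pi_L\sqrt n)\}$.
\item[(c)] There are admissible weights, depending only on $T$ and $\pi_L$, for which
\[
\E d^2(\hA,\As)\le C\Big\{\frac{\beta\tau}{\sqrt{n\pi_L}}+\frac{\beta^2\log^2(n\pi_L)}{n\pi_L}\Big\}.
\]
\end{enumerate}
\end{thm}

Suppose that $1\le\beta/\tau\le\min\{\pi_L^{-1/2},\sqrt{n\pi_L}/\log^2(n\pi_L)\}$. In this range, Theorem 3 of \citet{WWMC} shows that every estimator has worst-case risk at least $c\beta\tau/\sqrt{n\pi_L}$ when $\Pi=\pi_LJ$. Hence the worst-case risks over $\|\As\|_{\max}\le\beta$ and $\min_e\pi_e\ge\pi_L$ are as follows, up to absolute constants.
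\begin{center}
\begin{tabular}{l|c}
\hline
Estimator & Worst-case risk\\
\hline
Unweighted ($b=\beta$, best $\mu$) & $\min\{\beta^2,\ \beta\tau/(\pi_L\sqrt n)\}$\\
Balancing weights ($b=\beta$, best $\kappa$ and $\mu$) & $\beta^2/\sqrt{n\pi_L}$\\
Minimax, with $\Pi$ unknown & $\beta\tau/\sqrt{n\pi_L}$\\
\hline
\end{tabular}
\end{center}
Tuning $b$ does not improve either of the first two rates as long as it is below $\tau^2$. For example, take $\tau=1$, $\pi_L=n^{-1/3}$ and $\beta=n^{1/6}$. The minimax risk is of order $n^{-1/6}$, but the error of the balancing estimator stays bounded away from zero under every tuning. When $\beta/\tau>\pi_L^{-1/2}$, Theorems \ref{thm:bal} and \ref{thm:up}(b) show that, at $b=\beta$, no point of the path has a better worst-case rate than $W=T$.

We now compare weights on a fixed pattern. The dual max norm has been used to measure the discrepancy of a sampling pattern by \citet{LS}. By \eqref{eq:equiv} below, it determines $F$ within a factor 8. This suggests the weights
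\begin{equation}\label{eq:sdp}
\widetilde W\in\argmin_{W\text{ admissible}}\big\{\beta\|W-J\|_{\max}^*+\tau\sqrt n\,\|W\|_F\big\},
\end{equation}
which solve a semidefinite program of polynomial size. They also satisfy the bound of Theorem \ref{thm:up}(a), by the same proof.

\begin{thm}\label{thm:sqrt}
(a) For every pattern $T$ and every feasible $\kappa$, each solution of \eqref{eq:bal} satisfies
\[
F(\widehat W)^2\le8\min\{F(W):\ W\text{ admissible},\ \|W\|_F\le\kappa\}.
\]
(b) Let $\beta=\tau=\pi_U=1$ and $2/n\le\pi_L\le n^{-1/2}$. There are $\Pi$ and $\As$ satisfying Assumptions \ref{as:1}--\ref{as:2} such that, with probability at least $1-C/n$, every fit with weights on the balancing path has
\[
d^2(\hA,\As)\ge c/\sqrt{n\pi_L}.
\]
For the same $\Pi$, the fit with weights $\widetilde W$, $b=1$ and $\mu=0$ has risk at most $C/(n\pi_L)$ for every target of max norm at most one.
\end{thm}

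So the balancing estimator can lose a square root even when $\beta\asymp\tau$, where it is optimal in the worst case.

We note the limits of these results. They are proved for square matrices, and the examples for balancing weights use $\pi_U=1$. When \eqref{eq:bal} has several solutions, the lower bounds concern the one of least norm; another solution may do better. For $\pi_U<1$, Theorem \ref{thm:unw} matches the upper bound only when $b=O(\tau)$. Finally, we do not claim that the weights of Theorem \ref{thm:up}(c) can be computed in polynomial time.

\appendix
\section*{Supplementary Material}

The published results that we use are listed as (U1)--(U4) in Section \ref{sec:useful}.

\section{Proof of Lemma \ref{lem:neck}}

Each column of $R$ has no observation in $R$ with probability at least $(1-\pi_L)^{1/\pi_L}\ge1/4$, independently of the others. With probability at least $1-e^{-cn}$ there are at least $n/10$ such columns. On this event, for every admissible $W$, the matrix $(W-J)_R$ has a submatrix with all entries $-1$, at least $1/(2\pi_L)$ rows and at least $n/10$ columns. Thus $\|(W-J)_R\|\ge\sqrt{n/(20\pi_L)}\ge m$.

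Let $W^0$ equal $W$ on $R$ and $T$ elsewhere. As $\pi_U=1$, the matrix $W^0-J$ vanishes on $O$. It is block diagonal, and its signal blocks have norm at most $m$. Hence
\[
\|W^0-J\|=\|(W-J)_R\|\le\|W-J\|.
\]
Also $\|W^0\|_F<\|W\|_F$ unless $W=W^0$. So the least-norm point of $\mathcal K_t$ equals $T$ outside $R$. For such weights, membership in $\mathcal K_t$ means $\|(W-J)_R\|\le t$, and the lemma follows. \qed

\section{Proofs of Theorems \ref{thm:bal} and \ref{thm:unw}}

We work in the block design and rescale so that $\tau=1$. Put
\[
s=\sqrt{n\pi_U},\qquad Z=(T\circ\epsilon)_O,\qquad E=(T-\Pi)_O.
\]
For a fit $\hA$ with weights $W$, let $G=W\circ(Y-\hA)$. The first lemma is deterministic.

\begin{lem}\label{lem:kkt}
Let $\hA$ be a fit whose weights equal $T$ outside $R$. Suppose that every row and column has at most $\chi$ observations in $S$, and that each of the first $N$ rows and columns of $T\circ Y$ has squared norm at most $L$. Then there are $I_1,I_2\subseteq\{1,\dots,N\}$ of size $\lceil N/4\rceil$ and a number $\theta\ge\|G_{I_1\times I_2}\|$ such that
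\begin{align}
\theta\|\hA_S\|_\infty&\le L/2,\label{eq:sup}\\
\theta\sum_{e\in S'}\hA_e&\le2\sqrt{Nm}\,(\|Z\|+b\|E\|)\|\hA_O\|_F+2\sqrt{\chi m}\,\|G_S\|_F\|\hA_S\|_F,\label{eq:key}
\end{align}
where $S'=\{(i,j)\in S:i\notin I_1,\ j\notin I_2\}$.
\end{lem}

\begin{proof}
\emph{Optimality conditions.} We have $G=G_1+G_2$, where $G_1\in\mu\,\partial\|\hA\|_*$ and $\hA$ maximizes $\ip{G_2}{\cdot}$ over the max-norm ball of radius $b$. Let $P_1=(\hA\hA^\tp)^{1/2}$ and $Q_1=(\hA^\tp\hA)^{1/2}$. Then $\|G_1\|\le\mu$, $G_1\hA^\tp=\mu P_1$ and $G_1^\tp\hA=\mu Q_1$. Applying (U2) to $G_2$ gives matrices $P_2,Q_2$ and multipliers $\Lambda=\operatorname{diag}(\lambda_i)$, $\Gamma=\operatorname{diag}(\gamma_j)$. Together,
\begin{equation}\label{eq:kkt}
G\hA^\tp=\mu P_1+\Lambda P_2,\qquad G^\tp\hA=\mu Q_1+\Gamma Q_2,\qquad
\begin{pmatrix}P_l&\hA\\\hA^\tp&Q_l\end{pmatrix}\succeq0\quad(l=1,2).
\end{equation}
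Let $I_1$ index the $\lceil N/4\rceil$ smallest of $\lambda_1,\dots,\lambda_N$, and let $\lambda_*=\max_{i\in I_1}\lambda_i$. Define $I_2$ and $\gamma_*$ in the same way for the columns. Set
\[
\theta=\mu+\sqrt{\lambda_*\gamma_*}.
\]
By (U2), $G_2=\Lambda^{1/2}H_0\Gamma^{1/2}$ with $\|H_0\|\le1$. Hence $\|G_{I_1\times I_2}\|\le\theta$.

\emph{Proof of \eqref{eq:sup}.} For $i\le N$, the diagonal of \eqref{eq:kkt} gives
\[
\mu(P_1)_{ii}+\lambda_ib=\sum_jT_{ij}(Y_{ij}-\hA_{ij})\hA_{ij}\le L/4,
\]
where we used $\lambda_i(P_2)_{ii}=\lambda_ib$. The same holds for the columns. For $(i,j)\in S$ it follows that $\mu|\hA_{ij}|\le\mu\sqrt{(P_1)_{ii}(Q_1)_{jj}}\le L/4$ and $\sqrt{\lambda_*\gamma_*}\,|\hA_{ij}|\le\sqrt{\lambda_*\gamma_*}\,b\le L/4$.

\emph{Proof of \eqref{eq:key}.} Let $x_k$ be the indicator vector of the rows of the $k$th block that are not in $I_1$. Define $y_k$ likewise for the columns. If $i$ and $i'$ lie in the support of the same $x_k$, put
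\[
K_{ii'}=\mathbf 1\{\lambda_i<\lambda_{i'}\}+\tfrac12\mathbf 1\{\lambda_i=\lambda_{i'}\}.
\]
All other entries of $K$ are zero. Then $\|K\|_F\le\sqrt{Nm}$, and
\begin{equation}\label{eq:tri}
K+K^\tp=\sum_kx_kx_k^\tp,\qquad \Lambda K+K^\tp\Lambda\succeq\lambda_*\sum_kx_kx_k^\tp.
\end{equation}
Indeed, on the support of $x_k$ the entries of $\Lambda K+K^\tp\Lambda$ are
\[
\min(\lambda_i,\lambda_{i'})=\lambda_*+\int_{\lambda_*}^\infty\mathbf 1\{\lambda_i>u\}\mathbf 1\{\lambda_{i'}>u\}\,du,
\]
and the integral is a positive semidefinite kernel. By \eqref{eq:kkt} and \eqref{eq:tri},
\begin{equation}\label{eq:low}
2\ip G{K\hA}=2\ip{G\hA^\tp}K\ge\sum_k\big(\mu\,x_k^\tp P_1x_k+\lambda_*\,x_k^\tp P_2x_k\big).
\end{equation}

We next bound the left side from above. The matrix $K$ only mixes rows of the same signal block, so $\ip G{K\hA}=\ip{G_O}{K\hA_O}+\ip{G_S}{K\hA_S}$. We have $G_O=Z-E\circ\hA-\pi_U\hA_O$, and $\ip{\hA_O}{K\hA_O}\ge0$ by \eqref{eq:tri}. Therefore, using (U1),
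\[
\ip{G_O}{K\hA_O}\le\|Z-E\circ\hA\|\,\|K\hA_O\|_*\le(\|Z\|+b\|E\|)\sqrt{Nm}\,\|\hA_O\|_F.
\]
Each entry in column $j$ of $K\hA_S$ is bounded in absolute value by the $\ell_1$ norm of column $j$ of $\hA_S$. The columns of $G_S$ and $\hA_S$ have at most $\chi$ and $m$ nonzero entries, respectively. Cauchy--Schwarz gives
\[
\ip{G_S}{K\hA_S}\le\sqrt{\chi m}\,\|G_S\|_F\|\hA_S\|_F.
\]
So the right side of \eqref{eq:low} is at most the right side of \eqref{eq:key}. By transposition, so is $\sum_k(\mu\,y_k^\tp Q_1y_k+\gamma_*\,y_k^\tp Q_2y_k)$.

Finally, $\sum_{e\in S'}\hA_e=\sum_kx_k^\tp\hA y_k$, and $x_k^\tp\hA y_k\le(x_k^\tp P_lx_k)^{1/2}(y_k^\tp Q_ly_k)^{1/2}$ for $l=1,2$. Multiply this inequality by $\mu$ for $l=1$ and by $\sqrt{\lambda_*\gamma_*}$ for $l=2$. Summing over $k$ and $l$ and applying Cauchy--Schwarz proves \eqref{eq:key}.
\end{proof}

To use \eqref{eq:key} we must bound the residuals $G_S$. A fit depends on the observed positions, so its size there is not obviously controlled by its Frobenius norm. We compare it with matrices that do not depend on the data in $S$.

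\begin{lem}\label{lem:res}
Fix $M>0$. Under Assumptions \ref{as:1}--\ref{as:2}, with probability at least $1-C/n$, every fit with $W\in\mathcal W_R$, $1\le\|\hA\|_F\le n^2$ and $\|\hA_S\|_\infty\le M$ satisfies
\[
\|G_S\|_F^2\le2\|(T\circ Y)_S\|_F^2+4p\|\hA_S\|_F^2+72M^2\log n+1.
\]
\end{lem}

\begin{proof}
\emph{A net for the weights.} Every $W\in\mathcal W_R$ has $\|(W-J)_R\|\le n$, since unit weights are the least-norm point for $t\ge n$. Hence $\|W\|_F\le2n+n^{3/2}\le n^2$. The points of a balancing path are the projections of the origin onto nested convex sets, so any $W,W'\in\mathcal W_R$ satisfy
\[
\|W-W'\|_F^2\le\big|\|W_R\|_F^2-\|W'_R\|_F^2\big|.
\]
Divide $[0,n^4]$ into intervals of length $n^{-12}$, and take one $W'$ for each interval that contains a value of $\|W_R\|_F^2$. This gives an $n^{-6}$-net of $\mathcal W_R$ in Frobenius norm with at most $n^{17}$ points. Their entries outside $S$ depend only on the data outside $S$.

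\emph{Comparison matrices.} Let $\eta=n^{-8}$. Let $\mathcal G$ consist of the numbers $n^3(1-\eta)^j$, $j\ge0$, that are at least $1/(2n)$; then $|\mathcal G|\le n^9$. Write $\ell_W(A)=\sum_{e\notin S}W_e(Y_e-A_e)^2$. For each $W'$ in the net and $u,v\in\mathcal G$, choose a minimizer $A'$ of
\begin{equation}\label{eq:comp}
\ell_{W'}(A)+4p\|A_S\|_F^2
\end{equation}
subject to $\|A\|_{\max}\le u$, $\|A\|_*\le v$, $\|A_S\|_\infty\le M$ and $\|A\|_\infty\le n^2$. These at most $n^{35}$ matrices are independent of $T_S$. For $e\in S$ and $0\le x\le1$ we have $\E\exp(xT_e)\le\exp(2px)$. By Markov's inequality and a union bound, with probability at least $1-1/n$ all of them satisfy
\begin{equation}\label{eq:ch}
\|(T\circ A')_S\|_F^2\le2p\|A'_S\|_F^2+36M^2\log n.
\end{equation}
Assume this, and also $\|Y\|_\infty\le n^2$, which fails with probability at most $1/n$.

\emph{Comparison.} Let $\hA$ be as in the statement. By (U1), $\|\hA\|_{\max}$ and $\|\hA\|_*$ lie in $[1/n,n^3]$. Round them down to $u,v\in\mathcal G$, let $W'$ be a net point within $n^{-6}$ of $W$, and take the corresponding $A'$. This matrix is feasible in \eqref{eq:fit}, and $\|A'\|_*\le\|\hA\|_*$. Optimality of $\hA$ and \eqref{eq:ch} give
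\[
\ell_W(\hA)+\|G_S\|_F^2\le\ell_W(A')+4p\|A'_S\|_F^2+2\|(T\circ Y)_S\|_F^2+72M^2\log n.
\]
Conversely, $(1-\eta)\hA$ is feasible in \eqref{eq:comp}, so
\[
\ell_{W'}(A')+4p\|A'_S\|_F^2\le\ell_{W'}((1-\eta)\hA)+4p\|\hA_S\|_F^2.
\]
All entries of $Y$, $\hA$ and $A'$ are bounded by $n^2$. Replacing $W'$ by $W$ therefore changes each side by at most $n\cdot n^{-6}\cdot4n^4=4/n$. Removing the factor $1-\eta$ changes the right side by at most $n^3\cdot4\eta n^4=4/n$. Adding the two inequalities proves the lemma.
\end{proof}

\begin{lem}\label{lem:main}
There is an absolute constant $0<c_0\le1/32$ with the following property. Suppose Assumptions \ref{as:1}--\ref{as:2} hold and $\beta mp\le c_0s$. With probability at least $1-C/n$, every fit with $W\in\mathcal W_R$ satisfies:
\begin{enumerate}
\item[(i)] if $b\le cs$, then $d^2(\hA,\As)\ge c\,\omega^{-2}\beta^2m/n$, with $\omega$ as in Theorem \ref{thm:unw};
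\item[(ii)] if $\pi_U=1$, then $d^2(\hA,\As)\ge c\min\{1,\beta^2m/n\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\chi=2mp+3\log n$. Since $1\le\beta\le s/\log^2n$, we have $\beta\chi\le s$. The following events hold together with probability at least $1-C/n$. Their constants do not depend on $c_0$.
\begin{enumerate}
\item[(E1)] Every row and column has at most $\chi$ observations in $S$ and at most $5s^2$ in $O$. This is Chernoff's bound.
\item[(E2)] $\|Z\|\le Cs$ and $\|E\|\le Cs$. This is (U3), applied to $Z$ conditionally on $T$. Note that $E=0$ if $\pi_U=1$.
\item[(E3)] $\|(T\circ Y)_V\|_F^2\le8\beta^2(p|V|+3\log n)$ when $V$ is $S$, or one row or column of $S$. This follows from Markov's inequality, because $\E\exp\{Y_e^2/(8\beta^2)\}\le e^{1/4}\sqrt2\le2$.
\item[(E4)] $\|Z_{I_1\times I_2}\|_F\ge2c_1s\sqrt n$ for all $I_1,I_2\subseteq\{1,\dots,N\}$ of size at least $n/16$, with $c_1>0$ absolute. Indeed, such a rectangle has at least $n^2/512$ entries in $O$. Each has $|Z_e|\ge1/2$ with probability at least $\pi_U/2$. Chernoff's bound gives failure probability $e^{-cns^2}$ for each of at most $4^n$ rectangles.
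\end{enumerate}
By (E2) and (E3), Lemma \ref{lem:kkt} applies with $L=Cs^2$. We also assume the event of Lemma \ref{lem:res} with $M=L/(2c_1s)$, which is of order $s$.

Write $\Delta=\hA-\As$ and $a=\|\As\|_F=\beta\sqrt{Nm}$. Consider a fit for which
\begin{equation}\label{eq:cases}
b\le cs,\qquad\text{or}\qquad\pi_U=1\ \text{ and }\ \|\Delta\|_F\le c_1n.
\end{equation}
It suffices to show that $\|\Delta\|_F>\delta a/\omega$ for an absolute constant $0<\delta\le1/12$. Suppose not. Then $a/2\le\|\hA\|_F\le2a$. Take $I_1,I_2,\theta$ from Lemma \ref{lem:kkt}.

\emph{The multipliers are large.} Let $V=(I_1\times I_2)\cap O$, so that $Z_V=Z_{I_1\times I_2}$ and $G_V=Z_V-(T\circ\hA)_V$. In the first case of \eqref{eq:cases}, by (E2) and (E4) with $c$ small,
\[
\ip{G_V}{Z_V}\ge\|Z_V\|_F^2-\|Z\|\,nb\ge\tfrac12\|Z_V\|_F^2.
\]
In the second case, $\|(T\circ\hA)_V\|_F\le\|\Delta\|_F\le\frac12\|Z_V\|_F$. In both cases $\|G_V\|_F\ge c_1s\sqrt n$, and hence
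\begin{equation}\label{eq:theta}
\theta\ge\|G_{I_1\times I_2}\|_F/\sqrt n\ge c_1s.
\end{equation}

\emph{The residuals in $S$ are small.} By \eqref{eq:sup} and \eqref{eq:theta}, $\|\hA_S\|_\infty\le M$. Lemma \ref{lem:res} and (E3) give $\|G_S\|_F^2\le32\beta^2Nmp+Cs^2\log n$. Since $\beta\chi\le s$, $\beta mp\le c_0s$ and $\chi\le\sqrt n$,
\begin{equation}\label{eq:GS}
\frac\chi N\|G_S\|_F^2\le\Big(32c_0+\frac{C\log n}{\sqrt n}\Big)s^2.
\end{equation}

\emph{Contradiction.} We have $|S'|\ge Nm-2m\lceil N/4\rceil\ge Nm/3$, so
\[
\sum_{e\in S'}\hA_e\ge\beta Nm/3-\sqrt{Nm}\,\|\Delta\|_F\ge\beta Nm/4.
\]
Also $\|Z\|+b\|E\|\le C\omega s$, $\|\hA_O\|_F\le\delta a/\omega$ and $\|\hA_S\|_F\le2a$. Substitute these bounds, \eqref{eq:theta} and \eqref{eq:GS} into \eqref{eq:key}, and divide by $s\beta Nm$. We obtain
\[
\frac{c_1}4\le C\delta+4\Big(32c_0+\frac{C\log n}{\sqrt n}\Big)^{1/2}.
\]
This is false when $\delta$ and $c_0$ are small and $n$ is large.
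\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bal}]
Use the design with a bottleneck, $p=\pi_L$ and
\[
m=\Big\lfloor c_0\min\Big\{\sqrt{n/\pi_L},\ \frac{\sqrt n}{\beta\pi_L}\Big\}\Big\rfloor.
\]
The minimum lies between $\log^2n$ and $n$, so $1\le m\le n/32$ and rounding loses at most a factor two. By Lemma \ref{lem:neck}, the path is contained in $\mathcal W_R$. Lemma \ref{lem:main} gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unw}]
Apply Lemma \ref{lem:main} to the design with $R$ empty, $p=\pi_L$ and $m=\lfloor c_0\min\{n,s/(\beta\pi_L)\}\rfloor$.
\end{proof}

\section{Proofs of Theorems \ref{thm:up} and \ref{thm:sqrt}}

Write $D=n\pi_L\ge2$. If $X$ has independent centered entries, then (U1), symmetrization and the maximal inequality over at most $4^n$ sign matrices give
\begin{equation}\label{eq:rad}
\E\|X\|_{\max}^*\le C\big(n\,\E\|X\|_F^2\big)^{1/2}.
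\end{equation}
Let $W$ depend only on $T$, take $b=\beta$ and $\mu=0$, and put $\Delta=\hA-\As$. Then $\|\Delta\|_{\max}\le2\beta$, so the error never exceeds $4\beta^2$. Comparing $\hA$ with $\As$ in \eqref{eq:fit} gives $\ip W{\Delta\circ\Delta}\le2\ip{W\circ\epsilon}\Delta$. By \eqref{eq:rad} and (U1),
\begin{align}
\E[\ip W{\Delta\circ\Delta}\mid T]&\le C\beta\tau\sqrt n\,\|W\|_F,\label{eq:b1}\\
\E[\|\Delta\|_F^2\mid T]&\le C\beta\tau\sqrt n\,\|W\|_F+4\beta^2\|W-J\|_{\max}^*.\label{eq:b2}
\end{align}
This is the decomposition used by \citet{WWMC}.

The next lemma is a form of the optimistic rate for the max norm \citep{FS}. We prove it by the sampling argument of \citet{SFBL}.

\begin{lem}\label{lem:iso}
Let $B$ have independent Bernoulli$(\pi_L)$ entries. There is an absolute constant $C_0$ such that, with probability at least $1-2e^{-n}$, we have $\|B\|_F^2\le3n^2\pi_L$ and
\[
\|X\|_F^2\le\frac{43}{\pi_L}\ip B{X\circ X}+C_0n^2\frac{\log^2D}D\qquad\text{whenever }\|X\|_{\max}\le1.
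\]
\end{lem}

\begin{proof}
The first claim fails with probability at most $e^{-n}$, by Chernoff's bound. Write $B(V)=\sum_{e\in V}B_e$. For $a=2^{-j}$ with $1\le j\le\lceil\log_4D\rceil$, let $k=\lceil128a^{-2}\log(2D)\rceil$. Consider the sets $V=\{e:|X'_e|>3a/4\}$, where $X'$ is twice an average of $k$ rank-one sign matrices. There are at most $4^{nk}$ of them, and $\E\exp\{-B(V)\}\le\exp(-\pi_L|V|/2)$. So with probability at least $1-e^{-n}$, for all $a$ and all these sets,
\[
|V|\le2\{B(V)+3nk\}/\pi_L.
\]
Fix such a $B$ and let $\|X\|_{\max}\le1$. By (U1), $X/2$ is the mean of a random rank-one sign matrix. Form $X'$ from $k$ independent copies. Hoeffding's inequality gives $\Pr(|X'_e-X_e|>a/4)\le1/D$ for each $e$. Averaging the last display over $X'$ yields
\[
|\{e:|X_e|>a\}|\le\frac2{\pi_L}B(\{e:|X_e|>a/2\})+(7+6k)\frac{n^2}D.
\]
Multiply by $4a^2$ and sum over $a$. For $|x|\le1$ we have $x^2\le1/D+\sum_a4a^2\mathbf 1\{|x|>a\}$ and $\sum_aa^2\mathbf 1\{|x|>a/2\}\le16x^2/3$. The lemma follows.
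\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Events of probability $O(1/n)$ add $O(\beta^2/n)$ to the risk, which each bound absorbs.

(a) Thin $T$ at random to obtain $B\le T$ with independent entries of means $\pi_L(1-\pi_e)$. Any $\lceil n/D\rceil$ rows of $B$ have expected sum at most $2n$. By Chernoff's bound and a union bound over at most $2^n$ sets, with probability $1-O(e^{-n})$ at most $n/D$ rows have sum above $10D$. With the same probability this holds for the columns, and $\|B\|_F^2\le4n^2\pi_L$. Let $B'$ be $B$ with those rows and columns set to zero. Applying (U4) to the bipartite graph of $B$ gives $\|B'-\E B\|\le C\sqrt D$ with probability $1-O(1/n)$.

The weights $W'=T+B'/\pi_L$ are admissible, $\|W'\|_F\le3n/\sqrt{\pi_L}$, and
\[
W'-J=(T-\Pi)+(B'-\E B)/\pi_L.
\]
By (U3), $\|T-\Pi\|\le C\sqrt n$ with probability at least $1-1/n$. Hence $\|\widehat W-J\|\le\|W'-J\|\le Cn/\sqrt D$. Now use \eqref{eq:b2} and $\|\cdot\|_{\max}^*\le n\|\cdot\|$.

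(b) Thin $T$ to a matrix $B\le T$ as in Lemma \ref{lem:iso}, and apply that lemma to $\Delta/(2\beta)$. By \eqref{eq:b1} and $\E\|T\|_F\le n\sqrt{\pi_U}$, the risk is at most $C\beta\tau\sqrt{n\pi_U}/D+C\beta^2\log^2D/D$. Under Assumption \ref{as:2} the first term dominates.

(c) Choose admissible weights of least Frobenius norm subject to
\[
\|X\|_F^2\le\ip W{X\circ X}+C_0n^2\log^2D/D\qquad\text{for all }\|X\|_{\max}\le1,
\]
and take $W=T$ if there are none. With $B$ as in (b), on the event of Lemma \ref{lem:iso} the matrix $T+43B/\pi_L$ is feasible. So $\|W\|_F\le Cn/\sqrt{\pi_L}$, and \eqref{eq:b1} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
(a) The indicator matrix of a rectangle has max norm at most one and equals its own Hadamard square. A rank-one sign matrix is a signed sum of four such indicators. With (U1), this gives
\begin{equation}\label{eq:equiv}
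n^2F(W)\le\|W-J\|_{\max}^*\le8n^2F(W).
\end{equation}
Let $W$ be admissible and put $g=\|W-J\|_{\max}^*$. We construct admissible weights $W'\le W$ with $\|W'-J\|\le\sqrt g$. Since $F(\widehat W)\le\|\widehat W-J\|/n$, this and \eqref{eq:equiv} prove the claim.

We may assume $g>0$. By (U2), $W-J=\Lambda^{1/2}H_0\Gamma^{1/2}$ with $\|H_0\|\le1$ and $(\sum_i\lambda_i)(\sum_j\gamma_j)\le g^2$. Put
\[
z_{ij}=\sqrt{\lambda_i\gamma_j/g},\qquad\Phi_{ij}=\frac1{1+z_{ij}^2},\qquad W'=T+\Phi\circ(W-T).
\]
Then $T\le W'\le W$ and $W'-J=\Phi\circ(W-J)+(J-\Phi)\circ(T-J)$. As $1-\Phi_{ij}\le z_{ij}/2$, the second term has Frobenius norm at most $\sqrt g/2$. The first term vanishes where $\lambda_i\gamma_j=0$, and its other entries are
\[
\tfrac12\sqrt g\,\operatorname{sech}(\log z_{ij})\,(H_0)_{ij}.
\]
The function $\operatorname{sech}$ is the characteristic function of a probability distribution, and $\log z_{ij}$ is a function of $i$ plus a function of $j$. Entrywise multiplication by $\operatorname{sech}(\log z_{ij})$ is therefore an average of left and right multiplications by diagonal unitary matrices. So the first term also has spectral norm at most $\sqrt g/2$.

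(b) Use the design with a bottleneck, $m=\lfloor c_0\sqrt{n/\pi_L}\rfloor$ and $p=\sqrt{\pi_L}$. Then $mp\le c_0\sqrt n$, and Lemmas \ref{lem:neck} and \ref{lem:main}(ii) give the lower bound.

For the upper bound, let $W$ equal $T/p$ on $S$ and $T$ elsewhere. Then $W-J$ vanishes on $O$, and is bounded by one on $R$, where $|R|\le n/\pi_L$. On $S$ it has independent centered entries of variance at most $1/p$. By \eqref{eq:rad},
\[
\E\|W-J\|_{\max}^*+\sqrt n\,\E\|W\|_F\le C\big(n/\pi_L+n\sqrt{m/p}+n^{3/2}\big)\le Cn/\pi_L.
\]
The last step uses $m/p\le\sqrt n/\pi_L$ and $\sqrt n\le1/\pi_L$. Since $\widetilde W$ minimizes \eqref{eq:sdp}, inequality \eqref{eq:b2} bounds its risk by $C/(n\pi_L)$.
\end{proof}

\section{Useful Results}\label{sec:useful}

\begin{enumerate}
\item[(U1)] \emph{Max norm} \citep{SS05,LSS}. For $n\times n$ matrices,
\[
\|B\|_\infty\le\|B\|_{\max}\le\|B\|_*\le n\|B\|_{\max}.
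\]
Also $\|B\circ B\|_{\max}\le\|B\|_{\max}^2$ and $\|H\circ B\|\le\|H\|\|B\|_{\max}$. By Grothendieck's inequality, the unit max-norm ball lies in twice the convex hull of the rank-one sign matrices.

\item[(U2)] \emph{Semidefinite duality.} Let $A$ maximize $\ip H\cdot$ over the max-norm ball of radius $b>0$. Let $X=\left(\begin{smallmatrix}P&A\\A^\tp&Q\end{smallmatrix}\right)\succeq0$ have diagonal at most $b$. This semidefinite program is strictly feasible, so there are nonnegative diagonal matrices $\Lambda,\Gamma$ with
\[
\Sigma=\begin{pmatrix}\Lambda&-H\\-H^\tp&\Gamma\end{pmatrix}\succeq0,\qquad\Sigma X=0,\qquad\lambda_i(b-P_{ii})=\gamma_j(b-Q_{jj})=0.
\]
Consequently $HA^\tp=\Lambda P$, $H^\tp A=\Gamma Q$, $\sum_i\lambda_i+\sum_j\gamma_j=2\|H\|_{\max}^*$, and $H=\Lambda^{1/2}H_0\Gamma^{1/2}$ for some $H_0$ with $\|H_0\|\le1$.

\item[(U3)] \emph{Random matrices} \citep[Section 3]{BvH}. Let $X$ be $n\times n$ with independent centered entries, either all Gaussian with variance at most one or all bounded by one. If the variances in each row and column sum to at most $v$, then $\|X\|\le C(\sqrt v+\sqrt{\log n})$ with probability at least $1-1/n$.

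\item[(U4)] \emph{Regularized random graphs} \citep{LLV}. Let $X$ be the adjacency matrix of a graph on $n'$ vertices with independent edges of probabilities at most $v/n'$, where $v\ge1$. With probability at least $1-1/n'$ the following holds. If $X'$ is obtained by deleting the edges incident to at most $10n'/v$ vertices, and has maximum degree $v'$, then $\|X'-\E X\|\le C(\sqrt v+\sqrt{v'})$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Bandeira and van Handel(2016)]{BvH} Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability} 44.
\bibitem[Cai and Zhou(2016)]{CZ} Cai, T. T. and W.-X. Zhou (2016). Matrix completion via max-norm constrained optimization. \emph{Electronic Journal of Statistics} 10.
\bibitem[Cheng and Ge(2018)]{CG} Cheng, Y. and R. Ge (2018). Non-convex matrix completion against a semi-random adversary. \emph{COLT}.
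\bibitem[Fang et~al.(2018)]{FLT} Fang, E. X., H. Liu, K.-C. Toh, and W.-X. Zhou (2018). Max-norm optimization for robust matrix recovery. \emph{Mathematical Programming} 167.
\bibitem[Foygel and Srebro(2011)]{FS} Foygel, R. and N. Srebro (2011). Concentration-based guarantees for low-rank matrix reconstruction. \emph{COLT}.
\bibitem[Kelner et~al.(2024)]{Kelner} Kelner, J. A., J. Li, A. Liu, A. Sidford, and K. Tian (2024). Semi-random matrix completion via flow-based adaptive reweighting. \emph{NeurIPS}.
\bibitem[Klopp(2014)]{Klopp} Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20.
\bibitem[Le et~al.(2017)]{LLV} Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures \& Algorithms} 51.
\bibitem[Lee and Shraibman(2013)]{LS} Lee, T. and A. Shraibman (2013). Matrix completion from any given set of observations. \emph{NIPS}.
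\bibitem[Lee et~al.(2008)]{LSS} Lee, T., A. Shraibman, and R. \v{S}palek (2008). A direct product theorem for discrepancy. \emph{IEEE Conference on Computational Complexity}.
\bibitem[Ma et~al.(2023)]{MPW} Ma, C., R. Pathak, and M. J. Wainwright (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Annals of Statistics} 51.
\bibitem[Mao et~al.(2021)]{MWC} Mao, X., R. K. W. Wong, and S. X. Chen (2021). Matrix completion under low-rank missing mechanism. \emph{Statistica Sinica} 31.
\bibitem[Salakhutdinov and Srebro(2010)]{SS10} Salakhutdinov, R. and N. Srebro (2010). Collaborative filtering in a non-uniform world: learning with the weighted trace norm. \emph{NIPS}.
\bibitem[Schapire et~al.(1998)]{SFBL} Schapire, R. E., Y. Freund, P. Bartlett, and W. S. Lee (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics} 26.
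\bibitem[Srebro and Shraibman(2005)]{SS05} Srebro, N. and A. Shraibman (2005). Rank, trace-norm and max-norm. \emph{COLT}.
\bibitem[Wang et~al.(2021)]{WWMC} Wang, J., R. K. W. Wong, X. Mao, and K. C. G. Chan (2021). Matrix completion with model-free weighting. \emph{ICML}. arXiv:2106.05850.
\end{thebibliography}

\end{document}
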